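# No Certified Improvement Without Certified Unfairness: Correcting for Equalized Odds via Sensitive Attribute Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers must often be corrected for fairness with only a predictor of the sensitive attribute at hand. Methods that avoid independence assumptions lower an upper bound on the *equalized odds* (EOD) violation, which leaves open whether the true violation goes up or down. We determine exactly which corrections are guaranteed not to increase it. The answer depends on whether the data reveal which group the original classifier favors. If they do not, the only such corrections randomize the original output without looking at the individual. If they do, a single correction can improve both accuracy and fairness under every compatible distribution, provided a least favorable oracle can improve accuracy at no cost in fairness. Beyond a sharp threshold, the best such correction is exactly as accurate as that oracle. For post-processing, these regimes are read off the ratio between a known worst-case bound and its minimum, with thresholds at 2 and 3. Finally, we show that a learner with finitely many true attributes can promise to do no harm only by testing the original classifier for unfairness, and we determine the order of the number of attributes required.

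## 1 Introduction

Classifiers used in medicine, lending and criminal justice are expected to make errors at similar rates across demographic groups. Equalized odds [1] formalizes this by asking for equal true positive rates (TPRs) and equal false positive rates (FPRs). The data used to build a classifier, however, often do not record group membership. A common remedy is to train a predictor of the sensitive attribute on a second dataset and to correct the classifier with this proxy [2].

Bharti, Yi and Sulam [3] showed that the proxy's confusion matrix yields a tight bound on the EOD violation, and they gave a post-processing method that minimizes the bound. A smaller bound need not mean a smaller violation. They remark that a decrease in the true violation cannot be certified, since that quantity is not identifiable.

Yet two unknown numbers can have a known order. The original and the corrected classifier are applied to the same people, and the proxy mislabels the same people in both cases. A hospital that replaces one model with another in the name of fairness would want to know that it has not made matters worse. We therefore ask: *without observing the sensitive attribute, which corrections are guaranteed to be at least as fair as the classifier they replace, and how accurate can they be?*

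### 1.1 Related Work

Kallus, Mao and Zhou [4] characterize the disparities of a single classifier that are compatible with two unlinked datasets. Wang et al. [5] impose fairness constraints robustly over uncertain group assignments, and Bharti et al. [3, 6] reduce worst-case violations of EOD and of multicalibration. These guarantees concern the level of a violation and not its change.

Guarantees on the change have relied on independence. Awasthi, Kleindessner and Morgenstern [7] prove that post-processing trained with a noisy attribute increases neither the TPR gap nor the FPR gap. They assume that the noise is moderate, that it is conditionally independent of the classifier, and that the true attribute is available at prediction time. Under a similar independence assumption, the true gap is proportional to the proxy gap [8]. Such assumptions cannot be tested from unlinked data. We use the criterion of [7] and give necessary and sufficient conditions for it without them.

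The closest result on uniform improvement is by Liu, Molinari and Velez [9], who study missing *labels*. When no compatible distribution puts a given classifier on the fairness-accuracy frontier, they construct one alternative that improves on it under all of them. Their disparity is observable, and only accuracy is uncertain. In our setting the disparity itself is uncertain. We show that the analogue of their conclusion holds when its sign is identified and fails when both signs are possible.

Several ideas used below come from elsewhere. Shared uncertainty is known to cancel when a policy is compared with a baseline under confounding [10, 11]. Least favorable distributions are a classical tool in testing [12]. Learners with high-probability safety guarantees are studied in [13], and the estimator in Theorem 5 is of the kind used in prediction-powered inference [14].

### 1.2 Contributions

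- We characterize all corrections that cannot increase the true violation (Theorem 1). The result covers both the setting of [3] and the more informative setting of [4].
- We show when the best such correction matches a least favorable oracle, and that the thresholds for this are sharp (Theorem 2, Proposition 1). For equal opportunity, we find the form of the optimal correction among all classifiers (Theorem 3).
- We give a four-variable linear program for certified post-processing, together with sharp conditions under which the correction of [3] is certified (Corollary 1).
- We show that the obstruction persists when some true attributes are collected, and we give bounds of matching order on the number needed (Theorems 4 and 5).

## 2 Problem Setting

Let $X\in\mathcal X\subseteq\mathbb R^D$ be the features, $Y\in\{0,1\}$ the label and $A\in\{0,1\}$ the sensitive attribute. A *developer* knows the law of $(X,Y)$. We write $p_j=\mathbb P(Y=j)$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$.

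A *designer* supplies a predictor $\hat A=h(X)$ and the joint law of $(Z,A)$, where $Z$ is a function of $X$ that determines $\hat A$. The case $Z=\hat A$ is the setting of [3], and $Z=X$ is that of [4]. Put $\bar a=\mathbb P(A=1\mid Z)$ and

$$U_i=\mathbb P(\hat A=i,A\ne i),\qquad U=U_0+U_1,\qquad \Delta U=U_0-U_1 .$$

A *world* is a measurable function $a:\mathcal X\times\{0,1\}\to[0,1]$ with $\mathbb E[a(X,Y)\mid Z]=\bar a$. It is a candidate for $\mathbb P(A=1\mid X,Y)$, so worlds are exactly the joint laws compatible with what the developer knows. They form a closed, bounded, convex subset of $L^2$, which is therefore weakly compact.

A *classifier* is a measurable $g:\mathcal X\to[0,1]$, read as the probability of predicting 1 with an independent coin. Its loss, for costs $c_0,c_1>0$, is

$$R(g)=c_0\,\mathbb E[(1-Y)g(X)]+c_1\,\mathbb E[Y(1-g(X))].$$

With $m_j(g)=\mathbb E[g(X)\mid Y=j]$, its Youden index is $J(g)=m_1(g)-m_0(g)$. The costs $c_j=1/p_j$ give $R=1-J$. The TPR gap ($j=1$) and FPR gap ($j=0$) of $g$ in world $a$ are

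$$\Delta_j(g,a)=\mathbb E_a[g\mid A=1,Y=j]-\mathbb E_a[g\mid A=0,Y=j].$$

For bounded $z:\mathcal X\to\mathbb R$, define

$$N_j(z,a)=\mathbb E\big[\mathbf 1_{Y=j}\,(z(X)-m_j(z))\,a(X,Y)\big],\qquad S_j(z)=\max_a N_j(z,a).$$

The developer can compute $S_j$ by sorting. Within each value of $Z$, assign $A=1$ to the fraction $\bar a$ of individuals with the largest $\mathbf 1_{Y=j}(z-m_j(z))$. We write $\hat N_j(z)$ for $N_j$ with $h(X)$ in place of $a$.

Let $r_{i,j}=\mathbb P_a(A=i,Y=j)$. The two group rates of $g$ are $m_j+N_j/r_{1,j}$ and $m_j-N_j/r_{0,j}$, so

$$\Delta_j(g,a)=\Big(\frac1{r_{0,j}}+\frac1{r_{1,j}}\Big)N_j(g,a).\tag{1}$$

If some $r_{i,j}$ is zero, then $N_j(\cdot,a)=0$ and we set $\Delta_j=0$.

Fix an original classifier $f$ and a nonempty set $\mathcal J$ of labels. Taking $\mathcal J=\{0,1\}$ gives EOD, and $\mathcal J=\{1\}$ gives equal opportunity. For $\rho\in(0,1]$, a classifier $g$ is **$\rho$-certified at $j$** if

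$$|\Delta_j(g,a)|\le\rho\,|\Delta_j(f,a)|\qquad\text{in every world }a.\tag{2}$$

It is *$\rho$-certified* if this holds for all $j\in\mathcal J$, and *certified* if it is 1-certified. The unknown factor in (1) is common to $f$ and $g$, so (2) is equivalent to $|N_j(g,a)|\le\rho|N_j(f,a)|$ for all $a$.

Let $[\ell_j,u_j]=[-S_j(-f),S_j(f)]$ be the range of $N_j(f,\cdot)$. The *margin* of $f$ is

$$\gamma_j=\max\{\ell_j,-u_j\}.$$

If $\gamma_j<0$, either group may be the favored one. If $\gamma_j\ge0$, there is a sign $s_j\in\{\pm1\}$ with $s_jN_j(f,a)\ge\gamma_j$ in every world. A positive margin thus proves that $f$ is unfair.

Finally, a correction is *blind* if it equals $\lambda f+c$ almost surely, for constants $\lambda$ and $c$. For binary $f$, the blind corrections are the post-processings that look only at the output of $f$.

## 3 Theoretical Results

We make one standing assumption, which involves only known quantities. All proofs are in Appendix A.1.

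**Assumption 1.** Almost surely, $0<\mathbb P(A=1\mid Z)<1$ and $0<\mathbb P(Y=1\mid Z)<1$.

For $Z=\hat A$, this says that each proxy group contains both attributes and both labels. The proxy need not be accurate.

### 3.1 Certifying a Decrease in the True Violation

We measure the distance from $g$ to the blind corrections by

$$d_j(g)=\inf_{\lambda,c}\ \mathbb E\big[\omega_j\,|g-\lambda f-c|\ \big|\ Y=j\big],\qquad \omega_j=\min\{\bar a,1-\bar a\}\,\mathbb P(Y\ne j\mid Z).$$

**Theorem 1 (Certified corrections).** *Fix a label $j$.*

*(a) Suppose $\gamma_j<0$, and let $\theta_j=|\gamma_j|/(u_j-\ell_j)$. For every classifier $g$ there is a world $a$ with*

$$\Delta_j(f,a)=0\qquad\text{and}\qquad|\Delta_j(g,a)|\ge4\theta_j\,d_j(g).$$

*Moreover, $g$ is $\rho$-certified at $j$ if and only if $g=\lambda f+c$ almost surely given $Y=j$, for some $c$ and some $|\lambda|\le\rho$.*

*(b) Suppose $\gamma_j\ge0$. Then $g$ is $\rho$-certified at $j$ if and only if*

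$$S_j(g-\rho s_jf)\le0\qquad\text{and}\qquad S_j(-g-\rho s_jf)\le0.\tag{3}$$

Part (a) has three consequences when $0<\eta<1$.

First, a negative margin for a single $j\in\mathcal J$ forces every certified correction to be blind, and then $|J(g)|\le|J(f)|$. However inaccurate $f$ is, no amount of retraining produces a more informative classifier that is certifiably as fair.

Second, this remains so for $Z=X$, where the designer discloses the entire law of $(X,A)$.

Third, when $Z=\hat A$, every nonconstant classifier that is fair with respect to the proxy has negative margins, however small $U>0$ is (see Lemma 2). Once fairness has been enforced on the proxy, no later update can be certified unless it is blind.

In contrast, the constraints (3) are convex in $g$, and constant classifiers satisfy them strictly when $\gamma_j>0$. There is then room to move in every direction.

### 3.2 Optimal Certified Corrections

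Let $\mathcal G$ be a convex, $L^2$-closed set of classifiers containing $f$ and the constants. It may consist of all classifiers, or of all post-processings of $f$ that use $\hat A$. Let $R^*(\rho)$ be the least loss of a $\rho$-certified $g\in\mathcal G$.

We compare this with an *oracle* that is told in which world each gap will be measured. For $\mathbf a=(a_j)_{j\in\mathcal J}$, its loss is

$$R_{\mathbf a}(\rho)=\min\big\{R(g):g\in\mathcal G,\ \ |\Delta_j(g,a_j)|\le\rho|\Delta_j(f,a_j)|\ \text{ for all }j\in\mathcal J\big\}.$$

For equal opportunity, this oracle simply knows the joint law. For EOD, it is given one world for the positives and one for the negatives. Clearly $R^*(\rho)\ge R_{\mathbf a}(\rho)$.

**Theorem 2 (Least favorable worlds).** *Suppose $\gamma_j>0$ for all $j\in\mathcal J$.*

*(a) There is a $g\in\mathcal G$ that has $R(g)<R(f)$ and is $\rho$-certified for some $\rho<1$ if and only if $R_{\mathbf a}(1)<R(f)$ for every $\mathbf a$.*

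*(b) If $\rho\gamma_j>U/2$ for all $j\in\mathcal J$, then $R^*(\rho)=\max_{\mathbf a}R_{\mathbf a}(\rho)$.*

By part (a), if each oracle has its own improvement on $f$, then one improvement serves all worlds. By part (b), protecting against all worlds costs no more than protecting against the hardest oracle's. Neither threshold on the margin can be lowered.

**Proposition 1 (Sharpness).** *Fix $\rho\in(0,1]$ and $\mathcal J=\{1\}$. For every sufficiently small $U>0$ and every $\gamma\in[-U/2,\,U/(2\rho))$, there is an instance with $Z=\hat A$ and $\gamma_1=\gamma$ with the following properties. In each world, some classifier with zero TPR gap has $J\ge\frac12-4U$. Every $\rho$-certified classifier has*

$$J=0\ \text{ if }\gamma<0,\qquad\qquad J\le\frac14+\frac{\rho\gamma}{2U}\ \text{ if }\gamma\ge0.$$

Thus, if $\rho\gamma/U$ is held fixed below $1/2$, certification can cost a constant amount of accuracy even as the proxy becomes perfect. Above this threshold, the optimal correction for equal opportunity has a simple form.

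**Theorem 3 (Form of the optimum).** *Let $\mathcal J=\{1\}$, let $\mathcal G$ contain all classifiers, let $Z$ take finitely many values, and suppose $\rho\gamma_1>U/2$. For every optimal $\rho$-certified $g^*$, there are thresholds $0<\tau_-\le\tau_+\le\infty$, a sign $\epsilon\in\{\pm1\}$ and real shifts $t(Z)$ such that, almost surely,*

$$g^*(X)=\begin{cases}0&\text{if }\eta(X)<\tau_-,\\ \operatorname{clip}_{[0,1]}\big(\epsilon\rho f(X)+t(Z)\big)&\text{if }\tau_-<\eta(X)<\tau_+,\\ 1&\text{if }\eta(X)>\tau_+.\end{cases}$$

Outside a band of risk scores, the optimum ignores both the proxy and the original classifier. Inside the band, it uses a scaled copy of $f$ with one shift for each value of $Z$. When $Z=\hat A$ and the shifts saturate the clipping, this becomes a rule with one threshold per group, as in [1] and in reject-option classification [15].

### 3.3 Certified Post-Processing with Proxy Sensitive Attributes

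We now specialize to the setting of [3]. Let $Z=\hat A$, let $f$ be binary, and consider post-processings $g=p_{\hat A,f}$ with four parameters $p_{i,k}\in[0,1]$. The accuracy assumption of [3] is equivalent to

$$\mathbb P(\hat A=i,\ f=k,\ Y=j)\ge U_i\qquad\text{for all }i,j,k.\tag{4}$$

Write $\hat r_{i,j}=\mathbb P(\hat A=i,Y=j)$ and $T_{i,j}=\mathbb E[g\,\mathbf 1_{\hat A=i,Y=j}]$. The worst-case bound in Theorem 1 of [3] is

$$B_j(g)=\max_{e\in\{U_0,-U_1\}}\left|\frac{T_{1,j}+e}{\hat r_{1,j}+\Delta U}-\frac{T_{0,j}-e}{\hat r_{0,j}-\Delta U}\right|.\tag{5}$$

Its least value is $B_j^*=K_jU/2$, where $K_j=(\hat r_{1,j}+\Delta U)^{-1}+(\hat r_{0,j}-\Delta U)^{-1}$. The method of [3], which we call the *minimax correction*, returns the most accurate post-processing whose output satisfies (4) and attains $B_0^*$ and $B_1^*$.

**Corollary 1 (Thresholds 2 and 3).** *Assume (4), and let $\kappa=\min_{j\in\mathcal J}B_j(f)/B_j^*$.*

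1. *If $\kappa<2$, then every post-processing that depends on $\hat A$ has a nonzero gap $\Delta_j$, $j\in\mathcal J$, in some world where the corresponding gap of $f$ is zero.*
2. *If $\kappa>2$, then Theorem 2(a) applies, and the best $\rho$-certified post-processing solves the linear program below.*
3. *If $\kappa>3$, then the minimax correction is $\frac1{\kappa-2}$-certified, and Theorem 2(b) applies for all $\rho>\frac1{\kappa-2}$.*

**Certified Post-Processing.** Minimize $R(g)$ over $p\in[0,1]^4$ subject to

$$\hat N_j(z)+U_0\max\{0,\ z_{0,0}-m_j(z),\ z_{0,1}-m_j(z)\}+U_1\max\{0,\ m_j(z)-z_{1,0},\ m_j(z)-z_{1,1}\}\le0\tag{6}$$

for each $j\in\mathcal J$ and each $z=\pm g-\rho s_jf$. Here $z_{i,k}$ is the value of $z$ on $\{\hat A=i,f=k\}$. Expanding the maxima gives at most 36 linear inequalities.

The factor by which the minimax correction shrinks the bound therefore has a direct meaning. If the bound is not even halved, the correction may create a gap where there was none. If the bound shrinks more than threefold, the true gap has shrunk too.

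### 3.4 Certifying with Linked Records

The developer might try to escape Theorem 1(a) by collecting some true attributes. A *learner* knows everything the developer does, receives $n$ independent records $(X,Y,A)$, and outputs a classifier $g$. We take $g(x)$ to be jointly measurable in $x$, the records and the learner's random seed. The learner is *$\delta$-harmless* if, in every world $a$, with probability at least $1-\delta$,

$$|\Delta_j(g,a)|\le|\Delta_j(f,a)|\qquad\text{for all }j\in\mathcal J.$$

This asks for no harm only in the world that generated the records.

**Theorem 4 (Harmless learners are tests).** *Suppose $0<\eta<1$. Let $a^*$ be a world with $0<a^*<1$ in which $\Delta_j(f,a^*)=0$ for some $j\in\mathcal J$. For every $n$, a $\delta$-harmless learner outputs a blind correction with probability at least $1-\delta$ in world $a^*$.*

*If all gaps of $f$ in $\mathcal J$ vanish in $a^*$, the same holds when harm is defined through any nonnegative measure of violation that vanishes exactly when those gaps do.*

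Returning anything but a blind correction is therefore a level-$\delta$ test that $f$ is unfair. By the second statement, this does not depend on treating the two gaps separately. It also holds for their maximum, their sum, or conditional mutual information.

**Theorem 5 (Number of linked records).** *Let $0<\Gamma\le U$.*

*(a) Let $\mathcal G$ be the convex hull of $M$ classifiers, and suppose $n\ge64\,U\,\Gamma^{-2}\log(4M/\delta)$. There is a $\delta$-harmless learner with the following property. In every world where $|N_j(f,a)|\ge\Gamma$ for all $j\in\mathcal J$, with probability at least $1-\delta$, its loss is at most that of every member of $\mathcal G$ whose gaps in $\mathcal J$ are zero.*

*(b) Let $Z=\hat A$ and $0<\eta<1$, and let $f$ be nonconstant and satisfy EOD with respect to $\hat A$. Put*

$$v_j=\mathbb E\big[\mathbf 1_{Y=j}\,\bar a(1-\bar a)\,(f-m_j(f))^2\big],\qquad v=\min\{v_0,v_1\}.$$

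*If $\Gamma\le v$, there is a world with $N_0(f,a)=N_1(f,a)=\Gamma$ in which a $\delta$-harmless learner can return a non-blind classifier with probability at least $1-\delta$ only if*

$$n\ge\frac{v}{2\Gamma^2}\log\frac1{4\delta}.$$

For post-processing, $M=16$. For binary $f$ in part (b),

$$v_j=m_j(f)\big(1-m_j(f)\big)\sum_i U_i\,\mathbb P(A=i\mid\hat A=i)\,\mathbb P(Y=j\mid\hat A=i),$$

which is of order $U$ when the other factors are bounded below. Both bounds are then of order $U\Gamma^{-2}\log(1/\delta)$.

## 4 Numerical Results

We illustrate the regimes on a synthetic population in which everything can be computed exactly. Let $Z=\hat A$, $\hat r_{i,j}=1/4$, $U_0=U_1=U/2$ and $R=1-J$. Let $f$ have (FPR, TPR) equal to $(0.3,0.7)$ in proxy group 0 and $(0.3-d,0.7+d)$ in proxy group 1. Then $B_j(f)=d+4U$ and $B_j^*=4U$. The two labels are symmetric, so we report TPR gaps.

Let $g_t$ flip the output of $f$ in proxy group 1 with probability $t$. Thus $g_t=f+tz$ with $z=\hat A(1-2f)$. Since $\Delta U=0$, the minimax correction equalizes the proxy rates. The best common rates are those of group 0, so it is $g_t$ with $t=d/(0.4+2d)$. We take $U=0.02$.

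**Undetermined sign ($d=0.04$, $\kappa=1.5$).** The minimax correction lowers the bound from $0.12$ to $0.08$. Place half of each proxy group's errors on positives with $f=\hat A$, and half on negatives with $f\ne\hat A$. In this world $f$ satisfies EOD exactly, while both gaps of the corrected classifier have size $0.04\cdot\frac{11}{12}\approx0.037$.

**Identified sign ($d=0.1$, $\kappa=2.25$).** The table lists $\big(8N_1(f,a),\,8N_1(z,a)\big)$ for the nine extreme placements of the errors. Rows give the location of the errors in proxy group 0, and columns their location in proxy group 1.

| | $Y=0$ | $Y=1,\ f=0$ | $Y=1,\ f=1$ |
|---|---|---|---|
| $Y=0$ | $(0.10,-0.600)$ | $(0.16,-0.704)$ | $(0.08,-0.544)$ |
| $Y=1,\ f=0$ | $(0.04,-0.576)$ | $(0.10,-0.680)$ | $(0.02,-0.520)$ |
| $Y=1,\ f=1$ | $(0.12,-0.576)$ | $(0.18,-0.680)$ | $(0.10,-0.520)$ |

Hence $\Delta_1(g_t,a)/\Delta_1(f,a)$ ranges over $[1-26t,\ 1-34t/9]$. The minimax correction has $t=1/6$ and can multiply the size of the true gap by $10/3$.

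The smaller step $t=1/15$ is $\frac34$-certified. It keeps a Youden index of $0.46$, against $0.5$ for $f$ and $0.375$ for the best blind correction with the same guarantee. Separate bounds on the two classifiers could not give this certificate, since the gap of $g_{1/15}$ can exceed $0.13$ while that of $f$ can be $0.02$.

**The threshold 3.** For general $d$ and $U$, place all errors on positives with $f=\hat A$. The gap of $f$ is then $4U(\kappa-2)$, and that of the minimax correction is $-4U(1-t)$. Fix $\kappa\in(2,3)$ and let $U\to0$, so that $t\to0$. The correction eventually increases the size of the gap. The constant 3 in Corollary 1 therefore cannot be lowered.

## 5 Limitations and Broader Impacts

We treat binary labels and attributes, and we take the two marginal laws as known. Theorems 1 to 3 require each gap separately not to grow. A developer willing to trade one gap against the other has more freedom, although Theorem 4 still applies. The boundary case $\gamma_j=0$ is covered by Theorem 1 but not by Theorem 2, and Theorem 3 is proved only for equal opportunity.

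We have not run experiments on real data. On chest radiographs, [3] reports a TPR bound of about $0.10$ before correction and about $0.06$ after. Taken at face value, these rounded figures give $\kappa<2$, which suggests that the undetermined regime can arise even with a very accurate proxy.

The lack of a certificate does not show that a correction is harmful. The possible harm may also be small, since the minimax correction never has a gap above $B_j^*$. Our results should therefore not be used to defend an existing classifier. They show that a rule demanding proof of no harm before any update can lock a poor classifier in place, and they quantify how collecting attributes can release it.

## 6 Conclusion

A decrease in the true EOD violation can be certified even though the violation itself is unknown. When the data leave the sign of a gap undetermined, only blind corrections can be certified. When the data prove which group is favored, the certified corrections form an explicit convex set, and with enough margin the best of them matches a least favorable oracle. Linked records do not change the principle: a learner that promises to do no harm must find evidence that the original classifier is unfair before it can replace it.

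## A Appendix

### A.1 Proofs

#### A.1.1 Three lemmas

**Lemma 1.** *For every classifier $g$ and world $a$, the number $N_j(g,a)$ lies in the interval*

$$I_j(g)=\hat N_j(g)-m_j(g)\Delta U+[-U_1,U_0],$$

*which has length $U$. If $Z=\hat A$ and $f$ is binary and satisfies (4), then $[\ell_j,u_j]=I_j(f)$.*

*Proof.* For bounded $z$, let $\zeta=\mathbf 1_{Y=j}(z-m_j(z))$. Then $N_j(z,a)=\mathbb E_a[\zeta A]$. Writing $A=\hat A+(A-\hat A)$ gives

$$N_j(z,a)=\hat N_j(z)+U_0\xi_0-U_1\xi_1,\qquad\xi_i=\mathbb E_a[\zeta\mid\hat A=i,A\ne i].\tag{7}$$

For $z=g$ we have $\xi_i\in[-m_j(g),1-m_j(g)]$, which proves the first claim.

If $Z=\hat A$, every placement of error mass $U_i$ inside proxy group $i$ is a world. By (4), all errors can be placed on $\{Y=j,f\ne\hat A\}$, or all on $\{Y=j,f=\hat A\}$. These placements attain the upper and lower endpoints of $I_j(f)$. ∎

**Lemma 2.** *For every bounded $z$ there are worlds $a^\pm$ with*

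$$N_j(z,a^\pm)=N_j(z,\bar a)\pm\mathbb E\big[\mathbf 1_{Y=j}\,\omega_j\,|z-m_j(z)|\big].$$

*Proof.* Let $\psi=\operatorname{sign}(z(X)-m_j(z))$ and

$$w=\min\{\bar a,1-\bar a\}\Big(\mathbf 1_{Y=j}\,\mathbb P(Y\ne j\mid Z)\,\psi-\mathbf 1_{Y\ne j}\,\mathbb E[\mathbf 1_{Y=j}\psi\mid Z]\Big).$$

Then $\mathbb E[w\mid Z]=0$ and $|w|\le\min\{\bar a,1-\bar a\}$. So $a^\pm=\bar a\pm w$ are worlds, and substituting them into $N_j$ gives the formula. ∎

If $Z=\hat A$ and $f$ is fair with respect to $\hat A$, then $N_j(f,\bar a)=0$. Lemma 2 then gives $\gamma_j<0$ unless $f$ is constant given $Y=j$, as claimed in Section 3.1.

**Lemma 3.** *Let $T\subset\mathbb R^2$ be compact and convex, with projection $[\ell,u]$ on the first axis, where $\ell<0<u$. Put $\theta=\min\{-\ell,u\}/(u-\ell)$ and $\beta=\max\{|y|:(0,y)\in T\}$. There is $\lambda\in\mathbb R$ with $|y-\lambda x|\le\beta/\theta$ for all $(x,y)\in T$.*

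*Proof.* Let $s=\theta/(1-\theta)$, so that $-s[\ell,u]\subseteq[\ell,u]$. Let $C=\operatorname{conv}(T\cup-T)$.

Any point $(0,y)\in C$ can be written as $\alpha P-(1-\alpha)P'$ with $P,P'\in T$ and $\alpha\in[0,1]$. Changing its sign if necessary, assume $\alpha\le1/2$. Choose $P''\in T$ whose first coordinate is $-s$ times that of $P$. The vectors

$$\alpha P+\tfrac\alpha sP''\qquad\text{and}\qquad(1-\alpha)P'+\tfrac\alpha sP''$$

both have first coordinate zero, and their difference is $(0,y)$. Each is a nonnegative multiple of a point of $T$, and the two multipliers sum to $1+2\alpha/s\le1/\theta$. Hence $|y|\le\beta/\theta$.

The upper boundary of $C$ is a concave function with $0$ interior to its domain, so it has a supergradient $\lambda$ at $0$. Thus $y\le\beta/\theta+\lambda x$ on $C$. Since $C=-C$, the claim follows. ∎

#### A.1.2 Proof of Theorem 1

(a) Apply Lemma 3 to $T=\{(N_j(f,a),N_j(g,a)):a\text{ a world}\}$. This set is compact and convex, being a continuous linear image of a weakly compact convex set. Put $z=g-\lambda f$ for the resulting $\lambda$. By Lemma 2,

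$$\frac\beta{\theta_j}\ \ge\ \max_a|N_j(z,a)|\ \ge\ \mathbb E\big[\mathbf 1_{Y=j}\,\omega_j|z-m_j(z)|\big]\ \ge\ p_j\,d_j(g).\tag{8}$$

Take a world with $N_j(f,a)=0$ and $|N_j(g,a)|=\beta$. If $\beta>0$, both $r_{i,j}$ are positive and they sum to $p_j$. Then (1) gives $|\Delta_j(g,a)|\ge4\beta/p_j\ge4\theta_jd_j(g)$. If $\beta=0$, then $d_j(g)=0$ and the bound is trivial.

If $g$ is $\rho$-certified at $j$, then $\beta=0$. Since $\omega_j>0$, (8) shows that $g-\lambda f$ is constant given $Y=j$. Hence $N_j(g,\cdot)=\lambda N_j(f,\cdot)$. As $N_j(f,\cdot)$ is not identically zero, $|\lambda|\le\rho$. The converse follows from the same identity.

(b) Here $|N_j(f,a)|=s_jN_j(f,a)$ in every world. So (2) says that $N_j(\pm g-\rho s_jf,a)\le0$ for all $a$, which is (3). ∎

#### A.1.3 Proof of Theorem 2

*A saddle point.* For $j\in\mathcal J$ and $\sigma=\pm1$, let $\phi_{j\sigma}(g)=S_j(\sigma g-\rho s_jf)$. These functions are convex and $L^2$-continuous. By Theorem 1(b), the $\rho$-certified members of $\mathcal G$ form a nonempty weakly compact set. Let $g^*$ be any minimizer of $R$ on it.

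A constant classifier has $\phi_{j\sigma}=-\rho\gamma_j<0$, so Slater's condition holds. By the Lagrange multiplier theorem for convex programs [16, §8.3], there are $\mu_{j\sigma}\ge0$ with

$$\min_{g\in\mathcal G}\Big\{R(g)+\sum_{j,\sigma}\mu_{j\sigma}\phi_{j\sigma}(g)\Big\}=R(g^*).$$

The expression in braces is the maximum, over tuples of worlds $(a_{j\sigma})$, of

$$\Lambda(g)=R(g)+\sum_{j,\sigma}\mu_{j\sigma}N_j(\sigma g-\rho s_jf,\ a_{j\sigma}).$$

This is affine and weakly continuous in $g$ and in the tuple separately, and both range over weakly compact convex sets. By the minimax theorem [17], the minimum and maximum can be exchanged. We may therefore fix a tuple with $\min_{\mathcal G}\Lambda=R(g^*)$.

Since $g^*$ is $\rho$-certified, every term of the sum is nonpositive at $g^*$. Hence every term vanishes there, and two facts follow:

- **(i)** $g^*$ minimizes $\Lambda$ over $\mathcal G$, and $\Lambda(g^*)=R(g^*)$.
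- **(ii)** If $\mu_{j\sigma}>0$, then $a_{j\sigma}$ maximizes $N_j(\sigma g^*-\rho s_jf,\cdot)$, and $\sigma N_j(g^*,a_{j\sigma})=\rho s_jN_j(f,a_{j\sigma})\ge\rho\gamma_j$.

*Reduction to one world per label.* Suppose that, for each $j$, at most one of $\mu_{j+},\mu_{j-}$ is positive. Let $a_j$ be the corresponding world, or any world if both vanish. If $g$ is feasible for the oracle with this $\mathbf a$, every term of the sum in $\Lambda(g)$ is nonpositive. So $R(g)\ge\Lambda(g)\ge R(g^*)$, and therefore $R_{\mathbf a}(\rho)=R^*(\rho)$.

(b) If both $\mu_{j+}$ and $\mu_{j-}$ were positive, (ii) would give

$$N_j(g^*,a_{j+})-N_j(g^*,a_{j-})\ge2\rho\gamma_j>U,$$

contradicting Lemma 1. So the reduction applies.

(a) A certified classifier is feasible for every oracle, which gives one direction. For the other, suppose $R_{\mathbf a}(1)<R(f)$ for every $\mathbf a$.

If $R^*(1)=R(f)$, we can take $\rho=1$ and $g^*=f$ above. For $\sigma=-s_j$, we have $\sigma N_j(f,a)<0$ in every world, so $\mu_{j\sigma}=0$ by (ii). The reduction then yields an $\mathbf a$ with $R_{\mathbf a}(1)=R(f)$, a contradiction.

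Hence some certified $g\in\mathcal G$ has $R(g)<R(f)$. For $\rho<1$ close to 1, the classifier $\rho g\in\mathcal G$ is $\rho$-certified and still has loss below $R(f)$. ∎

#### A.1.4 Proof of Proposition 1

Let $X=(H,F,G)\in\{0,1\}^3$, with $(H,F)$ independent of $(G,Y)$. Let $H$ and $Y$ be uniform, and let

$$\mathbb P(F=H\mid H)=\frac{1+d}2,\qquad\mathbb P(G=Y\mid Y)=\frac34,\qquad d=8\gamma+4U\ge0.$$

Set $h=H$, $f=F$ and $U_0=U_1=U/2$. For small $U$, each value of $(X,Y)$ has probability at least $(1-d)/32\ge U/2$. Since $\hat N_1(f)=d/8$, Lemma 1 gives $\gamma_1=d/8-U/2=\gamma$. Also $J(F)=J(H)=0$ and $J(G)=1/2$.

*Oracles.* We have $\hat N_1(G)=0$ and $\hat N_1(H)=1/8$. By Lemma 1, every world has $|N_1(G,a)|\le U/2$ and $N_1(H,a)\ge1/16$. Mixing $G$ with $H$ or with $1-H$, at weight at most $8U$, therefore removes the TPR gap. The mixture has $J\ge\frac12-4U$.

*Certified classifiers.* If $\gamma<0$, Theorem 1(a) makes every $\rho$-certified $g$ blind, so $J(g)=0$.

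Suppose $\gamma\ge0$, and put $k=2\rho\gamma/U<1$. Let $a^+$ place the errors on positives with $X\in\{(0,0,1),(1,1,0)\}$. Let $a^-$ place them on positives with $X\in\{(0,0,0),(1,1,1)\}$. By (7), $N_1(f,a^\pm)=\gamma$. Writing $D_{il}=g(i,l,1)-g(i,l,0)$, a $\rho$-certified $g$ satisfies

$$\frac U2(D_{00}+D_{11})=N_1(g,a^+)-N_1(g,a^-)\le2\rho\gamma=kU.$$

Since $D_{01},D_{10}\le1$,

$$J(g)=\frac12\,\mathbb E[D_{HF}]\le\frac12\Big(\frac{1+d}4\cdot2k+\frac{1-d}2\Big)\le\frac{1+k}4.\qquad∎$$

#### A.1.5 Proof of Theorem 3

Use the saddle point from A.1.3, in which at most one multiplier is positive. If none is, then $g^*$ minimizes $R$ by (i), and the claim holds with $\tau_-=\tau_+=c_0/(c_0+c_1)$.

Otherwise let $\mu>0$ be the multiplier, $\sigma$ its sign and $a$ its world. Put $b(x)=a(x,1)$ if $\sigma=1$, and $b(x)=1-a(x,1)$ if $\sigma=-1$. In both cases, for every bounded $z$,

$$\sigma N_1(z,a)=\mathbb E[Y(z-m_1(z))\,b]=\mathbb E[\eta\,(b-m_1(b))\,z].$$

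Up to a constant, then, $\Lambda(g)=\mathbb E[k(X)g(X)]$, where

$$k=c_0-\eta\,(\nu-\mu b),\qquad\nu=c_0+c_1+\mu\,m_1(b).$$

By (i), $g^*=0$ where $k>0$ and $g^*=1$ where $k<0$. Set $\tau_-=c_0/\nu$. Set $\tau_+=c_0/(\nu-\mu)$ if $\nu>\mu$, and $\tau_+=\infty$ otherwise. Since $0\le b\le1$, the first and third cases of the theorem follow. Inside the band $\tau_-<\eta<\tau_+$ we obtain

$$b=1\ \Rightarrow\ g^*=0,\qquad\qquad b=0\ \Rightarrow\ g^*=1.\tag{9}$$

Let $\epsilon=\sigma s_1$ and $z=g^*-\epsilon\rho f$. By (ii), $b$ maximizes $\mathbb E[Y(z-m_1(z))b]$ over worlds. Consider the positives with a given value of $Z$. Among them, the essential supremum of $z$ on $\{b<1\}$ is at most its essential infimum on $\{b>0\}$. Otherwise, moving a small mass of $b$ from lower to higher values of $z$ would give a world with a larger objective.

So there is a real $t(Z)$ such that $b=1$ where $z>t(Z)$ and $b=0$ where $z<t(Z)$. This holds almost surely on $\{\eta>0\}$, and hence on the band.

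Put $y=\epsilon\rho f+t(Z)$. In the band, if $g^*>y$, then (9) gives $g^*=0$, so $y<0$. If $g^*<y$, it gives $g^*=1$, so $y>1$. In every case $g^*=\operatorname{clip}_{[0,1]}(y)$. ∎

#### A.1.6 Proof of Corollary 1

Subtract $m_j(g)$ from each fraction in (5). The expression inside the absolute value becomes $K_j(\hat N_j(g)-m_j(g)\Delta U+e)$. Thus $B_j(g)$ is $K_j$ times the largest absolute value in $I_j(g)$.

By Lemma 1, $I_j(f)=[\ell_j,u_j]$ and $u_j-\ell_j=U$. Hence $B_j(f)=K_j(U+\gamma_j)$, that is,

$$\frac{B_j(f)}{B_j^*}=2+\frac{2\gamma_j}U.\tag{10}$$

1. By (10), some $j\in\mathcal J$ has $\gamma_j<0$. By (4) and Assumption 1, all four values of $(\hat A,f)$ have positive probability given $Y=j$. A post-processing that depends on $\hat A$ therefore has $d_j(g)>0$, and Theorem 1(a) applies.

2. By (10), all margins in $\mathcal J$ are positive. If $z$ is a function of $(\hat A,f)$, then $\xi_i$ in (7) is a convex combination of $0$, $z_{i,0}-m_j(z)$ and $z_{i,1}-m_j(z)$. By (4), each of these values can be attained, independently for $i=0$ and $i=1$. So the left side of (6) equals $S_j(z)$, and Theorem 1(b) applies.

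3. The minimax correction $g$ has $B_j(g)=K_jU/2$, so $I_j(g)=[-U/2,U/2]$. By Lemma 1 and (10), in every world,
$$|N_j(g,a)|\le\frac U2\le\frac{\gamma_j}{\kappa-2}\le\frac{|N_j(f,a)|}{\kappa-2}.$$
The middle inequality also gives $\rho\gamma_j>U/2$ whenever $\rho>1/(\kappa-2)$. ∎

#### A.1.7 Proof of Theorem 4

We perturb $a^*$ at random in a way that leaves the gaps of $f$ unchanged but moves the gaps of every non-blind classifier.

*The perturbation.* Let

$$q(x)=\min_{y\in\{0,1\}}\ \mathbb P(Y=y\mid X=x)\,\min\{a^*(x,y),1-a^*(x,y)\},$$

so that $0<q\le1/4$. For bounded $\varphi$, let $\varphi^\perp$ be its residual after projection onto $\operatorname{span}\{1,f\}$ under the inner product $\mathbb E[q\varphi\varphi']$. This residual is bounded.

Enumerate the indicators of boxes with rational corners as $\varphi_1,\varphi_2,\dots$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, and set

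$$w_\xi=q\sum_{k\ge1}\frac{2^{-k}\,\xi_k\,\varphi_k^\perp}{1+\|\varphi_k^\perp\|_\infty}.$$

Then $|w_\xi|\le q$ and $\mathbb E[w_\xi]=\mathbb E[w_\xi f]=0$. For $\varepsilon\in(0,1)$, define

$$a_\xi(x,y)=a^*(x,y)+\varepsilon\,\frac{(2y-1)\,w_\xi(x)}{\mathbb P(Y=y\mid X=x)}.$$

This function takes values in $[0,1]$ and has the same conditional mean given $X$ as $a^*$, so it is a world. It has the same $r_{i,j}$ as $a^*$. For both labels and every classifier $g$,

$$N_j(g,a_\xi)=N_j(g,a^*)+\varepsilon(2j-1)\,\mathbb E[w_\xi g].\tag{11}$$

In particular, $f$ has the same gaps in $a_\xi$ as in $a^*$.

*Non-blind classifiers are moved.* If $g$ is not blind, then $g^\perp\ne0$. A finite signed measure that vanishes on all rational boxes is zero. Hence $\mathbb E[q\varphi_k^\perp g]=\mathbb E[q\varphi_kg^\perp]\ne0$ for some $k$. The law of $\mathbb E[w_\xi g]$ therefore has no atoms. By (11), $N_j(g,a_\xi)\ne0$ for almost every $\xi$.

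*Change of measure.* Let $j\in\mathcal J$ be a label with $\Delta_j(f,a^*)=0$. Let $E_\xi$ be the event that the learner's output satisfies $N_j(g,a_\xi)\ne0$. In world $a_\xi$ this event is a harm, so it has probability at most $\delta$. The same is true under the hypotheses of the second statement of the theorem.

The laws of one record under $a_\xi$ and $a^*$ are at total variation distance $\mathbb E|a_\xi-a^*|=2\varepsilon\,\mathbb E|w_\xi|\le\varepsilon$. Thus $\mathbb P_{a^*}(E_\xi)\le\delta+n\varepsilon$ for every $\xi$. Averaging over $\xi$ and using Fubini's theorem gives

$$\mathbb P_{a^*}(g\text{ is not blind})\le\delta+n\varepsilon.$$

Letting $\varepsilon\to0$ completes the proof. ∎

#### A.1.8 Proof of Theorem 5

(a) From the records $(X_k,Y_k,A_k)$, estimate $N_j(g,a)$ without bias by

$$\tilde N_j(g)=\hat N_j(g)+\frac1n\sum_{k=1}^n\mathbf 1_{Y_k=j}\,\big(g(X_k)-m_j(g)\big)\big(A_k-h(X_k)\big).$$

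Each summand has absolute value at most 1 and second moment at most $U$. Put $\varepsilon=\Gamma/4$. Bernstein's inequality gives

$$\mathbb P\big(|\tilde N_j(g)-N_j(g,a)|>\varepsilon\big)\le2\exp\Big(-\frac{n\varepsilon^2}{2U+4\varepsilon/3}\Big)\le2\exp\Big(-\frac{n\Gamma^2}{64U}\Big).$$

Take a union bound over both labels and the $M$ generators of $\mathcal G$. By linearity, with probability at least $1-\delta$ the estimation error is at most $\varepsilon$ for all $g\in\mathcal G$, including $f$.

The learner minimizes $R$ over those $g\in\mathcal G$ with

$$|\tilde N_j(g)|+2\varepsilon\le|\tilde N_j(f)|\qquad\text{for all }j\in\mathcal J,$$

and returns $f$ if there are none. On the event above, its output satisfies $|N_j(g,a)|\le|N_j(f,a)|$, so the learner is $\delta$-harmless. If also $|N_j(f,a)|\ge4\varepsilon$ for all $j\in\mathcal J$, then every $g\in\mathcal G$ with zero gaps has $|\tilde N_j(g)|+2\varepsilon\le3\varepsilon\le|\tilde N_j(f)|$. It is therefore among the candidates.

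(b) Fairness with respect to $\hat A$ means that $\mathbb E[(f-m_j(f))\mathbf 1_{\hat A=i,Y=j}]=0$ for all $i,j$. So $f$ has zero gaps in the world $\bar a$. Moreover,

$$a=\bar a+\frac\Gamma{v_Y}\,\bar a(1-\bar a)\,\big(f-m_Y(f)\big)$$

has conditional mean $\bar a$ given $\hat A$, and it lies in $[0,1]$ because $\Gamma\le v$. It is thus a world, and $N_j(f,a)=\Gamma$ for both labels.

The Kullback–Leibler divergence between the laws of one record under $a$ and $\bar a$ is at most their $\chi^2$-divergence, which is

$$\mathbb E\left[\frac{(a-\bar a)^2}{\bar a(1-\bar a)}\right]=\Gamma^2\Big(\frac1{v_0}+\frac1{v_1}\Big)\le\frac{2\Gamma^2}v.$$

Let $E$ be the event that the output is not blind. Theorem 4 gives $\mathbb P_{\bar a}(E)\le\delta$, and by hypothesis $\mathbb P_a(E^c)\le\delta$. The Bretagnolle–Huber inequality [18, Lemma 2.6] implies $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for any laws $P,Q$ and any event $E$. Hence $2\delta\ge\frac12\exp(-2n\Gamma^2/v)$, which rearranges to the claimed bound. ∎
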